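# Sharp Global Rates of Multilevel Gradient-Regularized Newton Methods with Classical Level Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multilevel gradient-regularized Newton method with the classical level-selection test and a fixed regularization constant, on convex functions with Lipschitz-continuous Hessians and bounded sublevel sets. Its known $\mathcal O(k^{-2})$ rate relies on an absolute threshold $\varepsilon>0$ that eventually switches the coarse levels off. We show that this rate is lost while the coarse levels are in use. For every nested hierarchy, the worst-case rate at $\varepsilon=0$ is $\Theta(k^{-5/3})$, and the best constant in the $\mathcal O(k^{-2})$ bound grows like $\varepsilon^{-1/5}$. For every non-nested hierarchy and every sufficiently small selection parameter, the corresponding orders are $\Theta(k^{-1})$ and $\varepsilon^{-1}$. A modified method, with the same test and one linear system per iteration, attains $\mathcal O(k^{-2})$ uniformly in $\varepsilon$ on nested hierarchies. For functions with a Lipschitz $p$th derivative, multilevel tensor methods of order $p\ge2$ keep the rate $\mathcal O(k^{-p})$ for all selection parameters at $\varepsilon=0$ if and only if the hierarchy is nested.

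**Keywords.** multilevel optimization, regularized Newton methods, convex optimization, worst-case complexity, nested subspaces

**MSC codes.** 90C25, 90C60, 65K05, 90C06

## 1. Introduction

On a convex function with an $L$-Lipschitz Hessian and bounded sublevel sets, Newton's method with cubic regularization reduces the objective gap at the rate $\mathcal O(k^{-2})$ [13]. One linear system per iteration suffices for this rate. Mishchenko [11] and Doikov and Nesterov [6] proved it for the iteration

$$x_{k+1}=x_k-\big(\nabla^2f(x_k)+\alpha_kI\big)^{-1}\nabla f(x_k)\tag{1.1}$$

with $\alpha_k$ proportional to $\sqrt{L\|\nabla f(x_k)\|}$.

Multilevel methods replace some of these systems by smaller ones, obtained from restriction operators $R_1,\dots,R_\ell$. In the standard test, due to Gratton, Sartenaer, and Toint [7], level $i$ is eligible when

$$\|R_i\nabla f(x_k)\|\ge\sigma\|\nabla f(x_k)\|,\qquad \|R_i\nabla f(x_k)\|\ge\varepsilon.\tag{1.2}$$

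The central theoretical question is whether a method that follows this test is as fast as its full-space counterpart.

Tsipinakis and Voigt [16] apply (1.1) on the lowest eligible level and prove an $\mathcal O(k^{-2})$ rate for each $\varepsilon>0$. They also show that only finitely many coarse steps occur [16, Lemma A.2], so the method eventually coincides with (1.1). For row-nested operators their bound holds at every iteration, but its constant grows at least like $\varepsilon^{-2\ell}$. Their experiments use $\varepsilon=10^{-10}$ and $\ell=5$.

This leaves three questions. What is the rate while the coarse levels are in use? Is nestedness necessary, as the experiments in [16] suggest? Does the test preserve the rates of cubic and higher-order methods, a direction proposed at the end of [16]?

**Contributions.** Let $D$ bound the radius of the initial sublevel set, let $H$ bound the Hessian on it, and let $\delta$ be the target accuracy. The classical iteration bounds of regularized Newton and gradient descent are

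$$N_{\rm N}=(LD^3/\delta)^{1/2},\qquad N_{\rm G}=HD^2/\delta .$$

For $\varepsilon=0$ and small $\delta$, Theorem 3.5 gives the following worst-case orders for the method of [16]. The constants depend only on the operators and on $\sigma$.

| Hierarchy | Iterations | Rate |
|---|---|---|
| any nested hierarchy, any admissible $\sigma$ | $\Theta\big(N_{\rm N}+N_{\rm N}^{4/5}N_{\rm G}^{1/5}\big)$ | $\Theta(k^{-5/3})$ |
| any non-nested hierarchy, sufficiently small $\sigma$ | $\Theta\big(N_{\rm N}+N_{\rm G}\big)$ | $\Theta(k^{-1})$ |

The theorem also gives the sharp dependence on $\varepsilon$. For operators with orthonormal rows, it locates the change between the two rates within a factor of two in $\sigma$.

Theorem 3.7 shows that single functions come arbitrarily close to both exponents. In the nested case this requires the coarsest space to have codimension at least two. In particular, $\mathcal O(k^{-2})$ convergence fails at $\varepsilon=0$ for a fixed function on $\mathbb R^3$ with one coarse level.

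The two losses have different causes. On a nested hierarchy, a coarse step can make the gradient much larger, and the next step is then regularized too strongly. Theorem 4.1 removes this effect without additional linear systems. On a non-nested hierarchy, the test itself can reject the fine level forever. Theorem 4.2 shows that higher-order models do not help there, whereas on nested hierarchies they keep the rate $\mathcal O(k^{-p})$.

The analysis also has a single-level consequence. Adding an exact line search to (1.1) makes its worst-case rate $\Theta(k^{-5/3})$ in every dimension $n\ge2$ (Proposition 3.8).

### 1.1. Related work

The closest results are the upper bounds in [16]. Tsipinakis and Parpas [15] obtain $\mathcal O(k^{-2})$ by also imposing the relative condition in (1.2) at the trial point. Our lower bounds do not apply to that look-ahead rule. Ho, Kočvara, and Parpas [9] analyze multilevel Newton steps under strong convexity, and Calandra et al. [4] bound the complexity of higher-order multilevel methods for nonconvex stationarity.

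Upper bounds of order $k^{-1}$ are familiar for block descent and subspace Newton methods [2, 8], and Theorem 2.6(a) is of this type. Sharp examples for single-level methods on nonconvex problems appear in [5]. We use the one-step estimates of [11, 15] and a counting argument of [11]. To our knowledge, the exponent $5/3$ and the necessity of nestedness are new.

### 1.2. Main assumptions and notation

We minimize a twice continuously differentiable convex function $f:\mathbb R^n\to\mathbb R$, starting from $x_0$. All norms are Euclidean or spectral.

**Assumption 1.1.** There are a minimizer $x^*$ and constants $D,H>0$ such that $\|x-x^*\|\le D$ and $\|\nabla^2f(x)\|\le H$ whenever $f(x)\le f(x_0)$.

**Assumption 1.2.** The Hessian of $f$ is $L$-Lipschitz on $\mathbb R^n$, with $L>0$.

**Assumption 1.3.** The matrices $R_i\in\mathbb R^{n_i\times n}$ have full row rank, with $\ell\ge1$ and $1\le n_1<\dots<n_\ell<n$. With $\omega_i=\|R_i\|$, the parameters satisfy $0<\sigma<\min\{1,\omega_1,\dots,\omega_\ell\}$ and $\varepsilon\ge0$.

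This is the setting of [16], except that $\varepsilon=0$ is allowed. Assumption 1.3 is in force throughout. We set

$$V_i=\operatorname{range}(R_i^\top),\quad \bar R_i=R_i/\omega_i,\quad \bar R_{\ell+1}=I,\quad \zeta=\max_i\omega_i,\quad \bar\sigma=\sigma/\zeta,\quad \delta_\varepsilon=\max\{\delta,\varepsilon D/\zeta\}.$$

Along a run we write $g_k=\nabla f(x_k)$, $\Delta_k=f(x_k)-f(x^*)$, and $E_k=\Delta_k-\Delta_{k+1}$. For any descent method, convexity and Assumption 1.1 give

$$\Delta_k\le D\|g_k\|,\qquad \Delta_0\le HD^2/2.\tag{1.3}$$

We denote by $N(\delta)$ the first $k$ with $\Delta_k\le\delta$. Its supremum over all $(f,x_0)$ satisfying Assumptions 1.1 and 1.2 with given $L,H,D$ is $N^*(\delta)$.

**Organization.** Section 2 proves the upper bounds and Section 3 the matching lower bounds. Section 4 treats the modified method and tensor methods. Section 5 concludes, and Appendix A proves the one-step estimates.

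## 2. The multilevel Newton method with gradient regularization

The following is Algorithm 3.1 of [16], written with normalized operators.

> **Algorithm 2.1 (MLRN).** For $k=0,1,\dots$, while $g_k\ne0$:
>
> 1. Let $i_k$ be the smallest $i\le\ell$ satisfying (1.2). If there is none, let $i_k=\ell+1$, the fine level.
> 2. Set $R=\bar R_{i_k}$, $r_k=\|Rg_k\|$, and $\alpha_k=\sqrt{Lr_k/2}$.
> 3. Set
> $$d_k=-\big(R\nabla^2f(x_k)R^\top+\alpha_kI\big)^{-1}Rg_k,\qquad x_{k+1}=x_k+R^\top d_k.\tag{2.1}$$

Let $r_k^+=\|\bar R_{i_k}g_{k+1}\|$ be the residual left on the level just used. The next lemma collects estimates of the kind proved in [11, 15]; see Appendix A.

**Lemma 2.1.** *Under Assumption 1.2, every iteration of Algorithm 2.1 satisfies*

$$E_k\ge\frac{r_k^2}{2(\|\nabla^2f(x_k)\|+\alpha_k)},\tag{2.2}$$

$$E_k\ge\frac{(r_k^+)^2}{6\alpha_k},\qquad r_k^+\le2r_k,\qquad \|d_k\|\le\sqrt{2r_k/L}.\tag{2.3}$$

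The first bound in (2.3) is weak when $r_k$ is large, which is when (2.2) is strong. Combining them eliminates $r_k$.

**Lemma 2.2.** *Under Assumptions 1.1 and 1.2, if $r_k^+\ge u>0$, then*

$$1/E_k\le 8L^{1/2}u^{-3/2}+5(HL^2)^{1/5}u^{-8/5}.$$

*Proof.* If $\alpha_k\ge H$, then (2.2) and $r_k\ge u/2$ give $E_k\ge r_k^2/(4\alpha_k)\ge u^{3/2}/(8\sqrt L)$.

If $\alpha_k<H$, then $E_k\ge r_k^2/(4H)=\alpha_k^4/(HL^2)$. Multiplying by the fourth power of $E_k\ge u^2/(6\alpha_k)$ gives $E_k^5\ge u^8/(6^4HL^2)$. Finally, $6^{4/5}<5$. ∎

### 2.1. Nested restriction operators

**Definition 2.3.** The hierarchy is *nested* if $V_1\subset\dots\subset V_\ell$. Its *nesting defect* is

$$\nu=\max\{\|R_iv\|:\ i<j\le\ell,\ v\in\ker R_j,\ \|v\|=1\},$$

with $\nu=0$ when $\ell=1$.

A hierarchy is nested exactly when $\nu=0$. This includes the row-nested operators of [16], in which each $R_i$ consists of the first rows of $R_{i+1}$. It also includes products of standard multigrid restrictions, which need not be row-nested. Non-nested selections of rows of the identity have $\nu=1$.

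**Lemma 2.4.**

(a) *If $\sigma>\nu$, there is $\kappa\in(0,1]$ such that, for $i\le\ell$ and $i\le j\le\ell+1$,*

$$\|R_iv\|\ge\sigma\|v\|\quad\Longrightarrow\quad\|\bar R_jv\|\ge\kappa\|v\|.\tag{2.4}$$

*One may take $\kappa=\bar\sigma$ for row-nested operators and $\kappa=\sigma-\nu$ for operators with orthonormal rows.*

(b) *If $\nu>0$, there are $\sigma_*>0$, $j\le\ell$, and a subspace $U$ of dimension $n_j+1$ such that*

$$\max_{i\le j}\|R_ig\|\ge\sigma_*\|g\|\qquad\text{for all }g\in U.\tag{2.5}$$

*One may take $\sigma_*=\nu/2$ for operators with orthonormal rows.*

*Proof.* (a) The unit vectors with $\|R_iv\|\ge\sigma$ form a compact set that misses $\ker\bar R_j$, so $\kappa$ exists. The case $j=\ell+1$ is trivial. For $j\le\ell$, row-nested operators satisfy $\|R_jv\|\ge\|R_iv\|$. For orthonormal rows, splitting $v$ along $V_j\oplus\ker R_j$ gives $\|R_iv\|\le\|R_jv\|+\nu\|v\|$.

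(b) Choose $i<j$ and a unit vector $a\in\ker R_j$ with $\|R_ia\|=\nu$. Let $U=V_j\oplus\operatorname{span}(a)$. No nonzero vector of $U$ lies in both $\ker R_i$ and $\ker R_j$, so $\sigma_*$ exists by compactness.

Now let the rows be orthonormal. The unit vector $y=R_i^\top R_ia/\nu\in V_i$ has $\langle y,a\rangle=\nu$, so its projection onto $V_j$ has norm at most $\sqrt{1-\nu^2}$. Let $g=\beta a+v$ be a unit vector with $v\in V_j$ and $\|v\|=\|R_jg\|<\nu/2$. Then

$$\|R_ig\|\ge|\langle y,g\rangle|\ge\nu\sqrt{1-\nu^2/4}-\tfrac\nu2\sqrt{1-\nu^2}\ge\nu\big(1-\tfrac{\nu^2}4\big)-\tfrac\nu2\big(1-\tfrac{\nu^2}2\big)=\tfrac\nu2 .\qquad∎$$

### 2.2. Convergence analysis

We group the iterations by the size of the gap. Define

$$\mathcal T=\{2^m\delta:\ m=0,1,\dots,\ 2^m\delta<\Delta_0\},\qquad \mathcal S_t=\{k:\ t<\Delta_{k+1}\le\Delta_k\le2t\}.$$

For a descent method, $\mathcal S_t$ is a set of consecutive integers. At most one index with $\Delta_k\in(t,2t]$ lies outside it. Hence

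$$\sum_{k\in\mathcal S_t}E_k\le t,\qquad N(\delta)\le\sum_{t\in\mathcal T}(1+|\mathcal S_t|).\tag{2.6}$$

Call iteration $k$ *non-ascending* if $i_{k+1}\le i_k$, and let $b_t$ be the number of such iterations in $\mathcal S_t$.

**Lemma 2.5.** *Let $\sigma>\nu$, and consider any descent method that selects levels as in Algorithm 2.1. Every non-ascending iteration satisfies $r_k^+\ge\kappa\|g_{k+1}\|$, and*

$$N(\delta)\le(\ell+1)\sum_{t\in\mathcal T}(1+b_t).$$

*Proof.* If $i_k=\ell+1$, then $r_k^+=\|g_{k+1}\|$. Otherwise the level $i_{k+1}\le i_k$ is coarse and eligible at $x_{k+1}$, and (2.4) applies.

The level cannot increase $\ell+1$ times in a row. Thus $|\mathcal S_t|\le(\ell+1)b_t+\ell$, and (2.6) gives the claim. ∎

So the look-ahead condition of [15] holds automatically, with constant $\kappa$, at least once in every $\ell+1$ iterations.

**Theorem 2.6.** *Suppose that Assumptions 1.1 and 1.2 hold and that $\delta_\varepsilon\le LD^3$. There is an absolute constant $C$ for which Algorithm 2.1 satisfies the following.*

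(a) *For every hierarchy,*

$$N(\delta)\le C\Big[\Big(\frac{LD^3}{\bar\sigma^3\delta}\Big)^{1/2}+\frac{HD^2}{\bar\sigma^2\delta_\varepsilon}\Big].$$

(b) *If $\sigma>\nu$, then*

$$N(\delta)\le C(\ell+1)\Big[\Big(\frac{LD^3}{\kappa^3\delta}\Big)^{1/2}+\Big(\frac{HL^2D^8}{\kappa^8\delta_\varepsilon^3}\Big)^{1/5}\Big].$$

*Proof.* Fix $t\in\mathcal T$ and put $\bar\varepsilon=\varepsilon/\zeta$, $t_\varepsilon=\max\{t,\bar\varepsilon D\}$, and $A_t=(LD^3/t)^{1/2}$. By (1.3), both $\|g_k\|$ and $\|g_{k+1}\|$ exceed $t/D$ for $k\in\mathcal S_t$.

**Step I: small gradients.** Let $\mathcal Z_t=\{k\in\mathcal S_t:\|g_k\|<\bar\varepsilon\}$. We show that $|\mathcal Z_t|\le14A_t$, adapting the count in [11]. The set is empty unless $t<\bar\varepsilon D$, and all its iterations are fine.

Call $k\in\mathcal Z_t$ steady if $\|g_{k+1}\|\ge\|g_k\|/2$. Then $\alpha_k\le\sqrt{L\|g_{k+1}\|}$, and (2.3) gives $E_k\ge(t/D)^{3/2}/(6\sqrt L)$. So there are at most $6A_t$ steady iterations.

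The quantity $\min\{\|g_k\|,\bar\varepsilon\}$ stays in $(t/D,\bar\varepsilon]$ along $\mathcal S_t$. It at most doubles at a steady iteration, at least halves at the other iterations of $\mathcal Z_t$, and does not increase outside $\mathcal Z_t$. Therefore

$$|\mathcal Z_t|\le12A_t+\log_2(\bar\varepsilon D/t)\le14A_t,$$

where we used $\bar\varepsilon D\le LD^3$.

**Step II: the other iterations.** For $k\in\mathcal S_t\setminus\mathcal Z_t$ we have $r_k\ge\bar\sigma\|g_k\|\ge\bar\sigma t_\varepsilon/D$. By (2.2), $1/E_k\le2Hr_k^{-2}+\sqrt{2L}\,r_k^{-3/2}$. With (2.6), this gives

$$|\mathcal S_t|\le16\bar\sigma^{-3/2}A_t+2\bar\sigma^{-2}HD^2\,t\,t_\varepsilon^{-2}.\tag{2.7}$$

Now let $\sigma>\nu$. At most $|\mathcal Z_t|+1$ indices $k\in\mathcal S_t$ have $\|g_{k+1}\|<\bar\varepsilon$. Every other non-ascending $k\in\mathcal S_t$ has $r_k^+\ge\kappa t_\varepsilon/D$. Lemma 2.2 and (2.6) then give

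$$b_t\le1+22\kappa^{-3/2}A_t+5(HL^2D^8/\kappa^8)^{1/5}\,t\,t_\varepsilon^{-8/5}.\tag{2.8}$$

**Step III: summation.** We have $\sum_tA_t\le4A_\delta$. Splitting the sum at $t=\bar\varepsilon D$ gives two geometric series, so

$$\sum_{t\in\mathcal T}t\,t_\varepsilon^{-1-s}\le5\delta_\varepsilon^{-s}\qquad\text{for }s\in\{3/5,1\}.$$

If $\mathcal T$ is nonempty, then (1.3) gives, for $s\in\{1/5,1\}$,

$$|\mathcal T|\le\log_2\frac{HD^2}{\delta_\varepsilon}+\log_2\frac{\delta_\varepsilon}{\delta}\le5\Big(\frac{HD^2}{\delta_\varepsilon}\Big)^{s}+2A_\delta .$$

Moreover $HD^2/\delta_\varepsilon\le HL^2D^8/\delta_\varepsilon^3$. Part (a) now follows from (2.6) and (2.7), and part (b) from Lemma 2.5 and (2.8). ∎

Part (b) is linear in the number of levels and remains finite at $\varepsilon=0$. Its second term is larger than the full-space bound as $\delta\to0$ with $\varepsilon=0$. We show next that this term cannot be removed.

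## 3. Lower bounds and exact rates of convergence

In this section, constants depend only on the operators and on $\sigma$ unless stated otherwise. We write $a\asymp b$ when $a/b$ lies between two positive constants. We assume

$$\delta_\varepsilon\le c_0\min\{LD^3,HD^2\}\tag{3.1}$$

for a sufficiently small constant $c_0\in(0,1]$.

Fix an even convex $C^\infty$ function $h$ that vanishes on $[-\frac12,\frac12]$ and has $h'=1$ on $[1,\infty)$. Then $|t|-1\le h(t)\le|t|$. Set

$$\rho=D/8,\qquad\gamma=\max\{16,2\zeta/\sigma\}\,\delta_\varepsilon/D,$$

so that $\gamma\rho\ge2\delta$ and $\sigma\gamma\ge2\varepsilon$.

For any orthogonal projector $\Pi$, the function $\gamma\rho\,h(\|\Pi x\|/\rho)$ is smooth and convex. Its second derivative is $\mathcal O(\gamma/\rho)=\mathcal O(c_0H)$ and its third derivative is $\mathcal O(\gamma/\rho^2)=\mathcal O(c_0L)$. Hence a sum of at most two such terms and a convex quadratic with Hessian norm at most $H/2$ respects the constants $H$ and $L$. All examples below have $x^*=0$ and $f(x^*)=0$.

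**Lemma 3.1.** *Under (3.1), every hierarchy satisfies $N^*(\delta)\ge c\,(LD^3/\delta)^{1/2}$.*

*Proof.* Take $f(x)=2\delta\,h(\|x\|/\rho)$ and $\|x_0\|=3\rho$. All gradients have norm at most $2\delta/\rho$, so by (2.3) all steps have length at most $2\sqrt{\delta/(L\rho)}$. Since $f>\delta$ for $\|x\|\ge2\rho$, the iterates must travel a distance of at least $\rho$. ∎

### 3.1. Nested hierarchies

**Proposition 3.2.** *Suppose that the hierarchy is nested, or that the operators have orthonormal rows and $\sigma>\nu$. Under (3.1),*

$$N^*(\delta)\ge c\,\big(HL^2D^8/\delta_\varepsilon^3\big)^{1/5}.$$

*Proof.* We first choose a level $i$ and unit vectors $v,w$ such that

$$\bar R_i^\top\bar R_iv=v,\quad R_iw=0,\quad \|R_mv\|<\sigma\ \ (m<i),\quad \|R_mw\|<\sigma\ \ (m\le\ell).\tag{3.2}$$

In both cases take $w\in\ker R_\ell$. For a nested hierarchy, take $i=1$ and let $v$ be a leading right singular vector of $R_1$. Otherwise take $i=\ell$ and $v\in V_\ell\cap\ker R_{\ell-1}$, which is possible because $n_\ell>n_{\ell-1}$.

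Then $v\perp w$. Write $x=yv+zw+x_\perp$ with $x_\perp\perp v,w$, and set

$$K=H/4,\qquad\varphi=(L\gamma/K^2)^{1/5},\qquad\lambda=K\varphi^2=\sqrt{L\gamma/\varphi}.$$

The claimed bound is of order $\rho\lambda/\gamma$. If $\varphi$ exceeds a fixed positive constant, it follows from Lemma 3.1. We may therefore assume that $\varphi\le1/4$ is as small as needed. Take

$$f(x)=\gamma\rho\,h(y/\rho)+\tfrac K2(z-\varphi y)^2+\tfrac K2\|x_\perp\|^2,\qquad x_0=3\rho(v+\varphi w).$$

On the initial sublevel set, $|y|\le3\rho$, and $|z-\varphi y|,\|x_\perp\|\le\rho$ by (3.1). Thus Assumptions 1.1 and 1.2 hold.

As long as $y\ge2\rho$, we have $f>\delta$, and the algorithm runs as it would on the quadratic that agrees with $f$ for $y\ge\rho$. We analyze that run. On the plane $x_\perp=0$ the gradient is

$$g=\gamma\big((1-\tau)v+\tau\varphi^{-1}w\big),\qquad\tau=\varphi K(z-\varphi y)/\gamma,$$

and the Hessian acts as $Kuu^\top$ with $u=w-\varphi v$. Initially $\tau=0$. The following two cases alternate.

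**Case I: $0\le\tau\le2\varphi^2$.** The direction of $g$ is within $\mathcal O(\varphi)$ of $v$, and $\|R_ig\|\ge\sigma\gamma/2\ge\varepsilon$. By (3.2) and $\omega_i>\sigma$, level $i$ is selected.

The vector $\bar R_iv$ is an eigenvector of the reduced Hessian with eigenvalue $\lambda$. So the step is along $v$ and decreases $y$ by $\gamma(1-\tau)/(\lambda+\alpha)\le\gamma/\lambda$. Since $\alpha\le\sqrt{L\gamma}=\lambda\sqrt\varphi$, the new value $\tau^+$ satisfies

$$1-\tau^+=(1-\tau)\frac{\alpha}{\lambda+\alpha}\in[0,\sqrt\varphi].$$

**Case II: $1-\sqrt\varphi\le\tau\le1$.** The direction of $g$ is within $\mathcal O(\varphi)$ of $w$, so the fine level is selected. Here $\gamma/(2\varphi)\le\|g\|\le\gamma/\varphi$, and hence $\lambda/2\le\alpha\le\lambda$.

The step $d$ stays in the plane, and the new gradient is $g^+=-\alpha d=\alpha(Kuu^\top+\alpha I)^{-1}g$. Taking inner products with $u$ gives

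$$\tau^+=(1-\beta)\frac{\varphi^2}{1+\varphi^2}+\beta\tau,\qquad\beta=\frac{\alpha}{K(1+\varphi^2)+\alpha}\le\varphi^2 .$$

Thus $0\le\tau^+\le2\varphi^2$, and $y$ decreases by $\gamma(1-\tau^+)/\alpha\le2\gamma/\lambda$.

It follows that at least $\rho\lambda/(2\gamma)$ iterations are needed to reach $y<2\rho$. ∎

In this example each coarse step multiplies the gradient norm by about $1/\varphi$. The next fine step undoes the increase, but its progress along the valley is reduced by a factor of about $\sqrt\varphi$.

### 3.2. Non-nested hierarchies

Let $\nu>0$ and $\sigma\le\sigma_*$, and take $U$ and $j$ from Lemma 2.4(b). Let $Q$ be the orthogonal projector onto $U$. For $i\le j$, the space $QV_i$ is a proper subspace of $U$. Choose a unit vector $e\in U$ outside all these subspaces, and set $M=Q-ee^\top$.

We use functions of the form

$$f(x)=\Phi(\langle e,x\rangle)+\tfrac K2\|Mx\|^2+W(x),\tag{3.3}$$

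where $\Phi$ and $W\ge0$ are convex. Write $\gamma_k=\Phi'(\langle e,x_k\rangle)$ and $s_k=KMx_k$.

**Lemma 3.3.** *There are constants $c_1,C_1,\Lambda,\eta>0$ with the following property. Suppose that $\Phi''\le\eta K$, that $W$ vanishes near $x_k$, and that*

$$\gamma_k>0,\qquad\sigma\gamma_k\ge\varepsilon,\qquad\|s_k\|\le\Lambda\gamma_k .$$

*Then $i_k\le j$. Moreover, any step of the form (2.1) with $0<\alpha_k\le K$ that satisfies (2.2) has*

$$\|x_{k+1}-x_k\|\le\frac{C_1\|g_k\|}K,\qquad E_k\ge\frac{c_1\|g_k\|^2}K,\qquad\gamma_{k+1}>0,\qquad\|s_{k+1}\|\le\Lambda\gamma_{k+1}.$$

*Proof.* The gradient $g_k=\gamma_ke+s_k$ lies in $U$, and $\sigma\|g_k\|\ge\varepsilon$. So $i_k\le j$ by (2.5).

Put $R=\bar R_{i_k}$. The space $RU$ contains $Rg_k$ and is invariant under the reduced Hessian, which dominates $KRMR^\top$. Suppose that $d\in RU$ and $MR^\top d=0$. Then $QR^\top d$ lies in $\operatorname{span}(e)\cap QV_{i_k}=\{0\}$. Hence $d\perp RU$, so $d=0$. Thus $RMR^\top$ is positive definite on $RU$, which gives the first bound for some $C_1\ge1$.

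For $\eta\le1$ we have $\|\nabla^2f(x_k)\|\le K$. So (2.2) gives the second bound with $c_1=\bar\sigma^2/4$.

Convexity of $\Phi$ and $W\ge0$ now give

$$
\begin{aligned}
\|s_{k+1}\|^2&\le\|s_k\|^2-2KE_k+2K\gamma_k\|x_{k+1}-x_k\|\\
&\le\|s_k\|^2-2c_1\|g_k\|^2+2C_1\gamma_k\|g_k\|\\
&\le(1-c_1)\|s_k\|^2+C_1^2\gamma_k^2/c_1 .
\end{aligned}
$$

With $\Lambda=\sqrt2C_1/c_1$, the right-hand side is at most $(1-c_1/2)\Lambda^2\gamma_k^2$. With $\eta=c_1/(4C_1(1+\Lambda))$, the step bound gives $\gamma_{k+1}\ge(1-c_1/4)\gamma_k$. The last two claims follow. ∎

**Proposition 3.4.** *Let $\nu>0$ and $\sigma\le\sigma_*$. Under (3.1), $N^*(\delta)\ge c\,HD^2/\delta_\varepsilon$.*

*Proof.* Let $K=H/2$. If $K^2<L(1+\Lambda)\gamma$, the claim follows from Lemma 3.1. Otherwise use (3.3) with

$$\Phi(t)=\gamma\rho\,h(t/\rho),\qquad W(x)=\gamma\rho\,h(\|(I-Q)x\|/\rho),\qquad x_0=3\rho e.$$

On the initial sublevel set, $|\langle e,x\rangle|\le3\rho$, $\|Mx\|\le\rho$, and $\|(I-Q)x\|\le4\rho$. So Assumptions 1.1 and 1.2 hold, and $\Phi''\le\eta K$ by (3.1).

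While $\|x_k-x_0\|<\rho/2$, the function $W$ vanishes near $x_k$, $\gamma_k=\gamma$, and $\Delta_k>\delta$. Since $s_0=0$, induction with Lemma 3.3 gives $\|g_k\|\le(1+\Lambda)\gamma$ and $\alpha_k\le K$. Each step then has length at most $C_1(1+\Lambda)\gamma/K$. Leaving the ball takes at least $cK\rho/\gamma$ iterations. ∎

### 3.3. Exact rates

**Theorem 3.5.** *Under (3.1), Algorithm 2.1 has the following worst-case complexity.*

(i) *If the hierarchy is nested, or if the operators have orthonormal rows and $\sigma>\nu$, then*

$$N^*(\delta)\asymp\Big(\frac{LD^3}{\delta}\Big)^{1/2}+\Big(\frac{HL^2D^8}{\delta_\varepsilon^3}\Big)^{1/5}.$$

(ii) *If the hierarchy is not nested and $\sigma\le\sigma_*$, where $\sigma_*=\nu/2$ for orthonormal rows, then*

$$N^*(\delta)\asymp\Big(\frac{LD^3}{\delta}\Big)^{1/2}+\frac{HD^2}{\delta_\varepsilon}.$$

*Proof.* Combine Theorem 2.6 with Lemma 3.1 and Propositions 3.2 and 3.4. ∎

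**Corollary 3.6.** *Fix $L,H,D$, and let $\Delta_k^*$ be the worst-case gap after $k$ iterations.*

- *In case (i), $\Delta_k^*=\Theta(k^{-5/3})$ for $\varepsilon=0$, and $\sup_kk^2\Delta_k^*=\Theta(\varepsilon^{-1/5})$ as $\varepsilon\downarrow0$.*
- *In case (ii), $\Delta_k^*=\Theta(k^{-1})$ for $\varepsilon=0$, and $\sup_kk^2\Delta_k^*=\Theta(\varepsilon^{-1})$ as $\varepsilon\downarrow0$.*

*Proof.* We have $\Delta_k^*>\delta$ if and only if $N^*(\delta)>k$. This gives the rates, and also

$$\sup_kk^2\Delta_k^*=\sup_{\delta>0}\ \delta\,(N^*(\delta)-1)_+^2 .$$

For small $\varepsilon$, the values of $\delta$ excluded by (3.1) contribute $\mathcal O(1)$, because $N^*$ is non-increasing and vanishes for $\delta\ge HD^2/2$. For the other values, $\delta N^*(\delta)^2$ is of order $1+\delta\delta_\varepsilon^{-6/5}$ in case (i) and $1+\delta\delta_\varepsilon^{-2}$ in case (ii). Both are largest at $\delta=\varepsilon D/\zeta$. ∎

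Fixed non-nested selections of rows of the identity have $\nu=1$. For them, case (ii) includes the value $\sigma=1/2$ used in the experiments of [16].

### 3.4. Slow convergence on a single function

The examples above depend on $\delta$. They leave open whether each individual run with $\varepsilon=0$ is still $\mathcal O(k^{-2})$ asymptotically. The next result excludes this.

**Theorem 3.7.** *Let $\varepsilon=0$ and let $q\ge4$ be even. In each case below there is a pair $(f,x_0)$ satisfying Assumptions 1.1 and 1.2 on which Algorithm 2.1 has the stated rate.*

(i) *If the hierarchy is nested and $n\ge n_1+2$, then $\Delta_k=\Theta\big(k^{-10q/(6q-5)}\big)$.*

(ii) *If the hierarchy is not nested and $\sigma\le\sigma_*$, then $\Delta_k=\Omega\big(k^{-q/(q-2)}\big)$.*

*Proof.* In this proof, constants may also depend on $q$, $f$, and $L$.

(i) Let $v$ be a leading unit right singular vector of $R_1$. Choose orthonormal vectors $e_z\in\ker R_\ell$ and $w\in\ker R_1$. Choose an orthonormal basis $e_t,e_u$ of $\operatorname{span}(v,w)$ such that

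$$v=\cos\vartheta\,e_t+\sin\vartheta\,e_u,\qquad0<\vartheta<\pi/2,\qquad\omega_1\cos\vartheta>\sigma .$$

Write $x=te_t+ue_u+ze_z+x_\perp$, and define

$$F(t,u,z)=\frac{t^{5q}}{5q}+\frac12t^{2q}u^2+|u|^3+\frac12(1+t^2)z^2+t^{q+2}uz .$$

**Step I: convexity.** Let $T,S\ge0$ be given by $T^2=t^{5q-2}+t^{2q-2}u^2+z^2$ and $S^2=t^{2q}+6|u|$. For $|t|\le1$, differentiation gives

$$F_{tt}\ge(1-C|t|)T^2,\quad F_{uu}=S^2,\quad F_{zz}\ge1,\quad|F_{tz}|\le C|t|T,\quad|F_{uz}|\le t^2S,$$

$$F_{tu}=2q\,t^{2q-1}u+(q+2)t^{q+1}z .$$

Here $|t^{q+1}z|\le|t|TS$. If $|u|\ge|t|^{2q-1}$, then $S\ge|t|^{q-1/2}$, so $|t^{2q-1}u|\le|t|^{1/2}TS$. Otherwise $|t^{2q-1}u|\le|t|^{4q-2}\le|t|^{q/2-1}TS$. Hence

$$\xi^\top\nabla^2F\,\xi\ge(1-C|t|^{1/2})\big(T^2\xi_1^2+S^2\xi_2^2+\xi_3^2\big),$$

and $F$ is convex on a ball of some radius $2r>0$ about the origin.

Let $\chi$ be smooth, equal to $1$ for $\|x\|\le2r$ and to $0$ for $\|x\|\ge3r$. Set

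$$f=\chi\cdot\big(F+\tfrac12\|x_\perp\|^2\big)+C'(\|x\|-r)_+^3 .$$

The last term is convex, and its Hessian is positive definite for $2r\le\|x\|\le3r$. So $f$ is convex for large $C'$. It has a Lipschitz Hessian, bounded sublevel sets, and minimum value $f(0)=0$.

Inside the ball of radius $r$, level-1 steps and fine steps preserve $x_\perp=0$. A level-1 step is the scalar regularized Newton step along $v$.

**Step II: the invariant.** For small $t>0$, put

$$\mu=t^{5q-1},\quad\lambda=t^{2q},\quad b=t^{q+2},\quad\varrho=t^{3q-3/2},\qquad B=\begin{pmatrix}0&0&0\\0&\lambda&b\\0&b&1+t^2\end{pmatrix}.$$

Note that $b^2=\lambda t^4$, $\mu/\lambda\le\varrho$, and $\varrho^2\le\mu t^2$. Since the Hessian is Lipschitz, for $\|\xi\|=\mathcal O(\varrho)$ we have

$$\nabla F(te_t+\xi)=\mu e_t+B\xi+\mathcal O(\mu t^2),\qquad\nabla^2F(te_t+\xi)=B+\mathcal O(\varrho).\tag{3.4}$$

Start at $x_0=t_0e_t$ with $t_0>0$ small. We claim that every even iterate $x=(t,u,z)$, with gradient $g$, satisfies

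$$0<t\le t_0,\qquad|u|,|z|\le t,\qquad\|g-\mu e_t\|\le t^{1/4}\mu.\tag{3.5}$$

This holds at $x_0$. Assume it holds at $x$. The identities

$$F_z=(1+t^2)z+bu,\qquad F_u-\frac{bF_z}{1+t^2}=\Big(\lambda+3|u|-\frac{b^2}{1+t^2}\Big)u$$

give $|u|,|z|=\mathcal O(\mu/\lambda)$. So (3.4) applies at $x$.

**Step III: the coarse step.** Level 1 is selected, because $\omega_1\cos\vartheta>\sigma$. The curvature along $v$ is $\lambda\sin^2\vartheta+\mathcal O(\varrho)\asymp\lambda$, and the regularization is $\mathcal O(\sqrt\mu)=o(\lambda)$. Hence the next iterate is $x'=x-\beta v$ with $\beta\asymp\mu/\lambda$. By (3.4), its gradient satisfies

$$g'_t=\mu+\mathcal O(\mu t^2),\qquad g'_u=\mathcal O(\mu),\qquad|g'_z|\asymp b\mu/\lambda=\mu t^{2-q}.$$

**Step IV: the fine step.** Every $R_i$ annihilates $e_z$, so $\|R_ig'\|=\mathcal O(\mu)=o(\|g'\|)$. The fine level is selected, with $\alpha\asymp\lambda t^{1/2}$ and therefore $\mu/\alpha\asymp\varrho$.

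Let $\hat d=-(B+\alpha I)^{-1}g'$. The lower $2\times2$ block of $B+\alpha I$ has determinant at least $\lambda/2$. Cramer's rule gives

$$\hat d_t=-g'_t/\alpha,\qquad\hat d_u,\hat d_z=\mathcal O(\mu/\lambda).$$

With $A=\nabla^2F(x')\succeq0$, the actual step $d$ satisfies $(A+\alpha I)(d-\hat d)=(B-A)\hat d$. Thus $\alpha\|d-\hat d\|=\mathcal O(\varrho^2)=\mathcal O(\mu t^2)$, and $\|d\|=\mathcal O(\varrho)$. The gradient at $x''=x'+d$ is

$$g''=-\alpha d+\mathcal O(\varrho^2)=\mu e_t+\mathcal O(\mu t^{1/2}).$$

Moreover $t-t''\asymp\varrho$ and $|u''|,|z''|=\mathcal O(\varrho)$. For small $t_0$, this proves (3.5) at $x''$.

Every two iterations therefore increase $t^{-(3q-5/2)}$ by an amount of order one. So $t_k\asymp k^{-2/(6q-5)}$. At all iterates $F=t^{5q}/(5q)+\mathcal O(\varrho^2)\asymp t^{5q}$, which proves (i).

(ii) Use (3.3) with $K=1$ and $W(x)=h(\|(I-Q)x\|)$. Define $\Phi$ by $\Phi(0)=\Phi'(0)=0$ and $\Phi''(t)=\min\{(q-1)t^{q-2},\eta\}$. Start at $x_0=t_0e$ with $t_0>0$ small, and let $t_k=\langle e,x_k\rangle$.

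While $\|x_k-x_0\|<1/2$, Lemma 3.3 and the decrease of $f$ give, by induction,

$$0<t_k\le t_0,\qquad\|g_k\|\asymp t_k^{q-1},\qquad\Delta_k\asymp t_k^q,\qquad\alpha_k\le1 .$$

The standard path-length argument (see [1]) then yields

$$\|x_{k+1}-x_k\|\le\frac{C_1E_k}{c_1\|g_k\|}\le CE_k\Delta_k^{1/q-1}\le Cq\big(\Delta_k^{1/q}-\Delta_{k+1}^{1/q}\big).$$

The total length is $\mathcal O(t_0)$, so the iterates never leave the ball. Finally, $t_{k+1}\ge t_k-Ct_k^{q-1}$, so $t_k^{-(q-2)}$ grows by at most a constant per iteration. Hence $\Delta_k\ge t_k^q/q=\Omega(k^{-q/(q-2)})$. ∎

The exponent in (i) is below $2$ for $q\ge6$ and tends to $5/3$. The exponent in (ii) tends to $1$.

### 3.5. Exact line search

An exact line search is a correction in a one-dimensional subspace, and it can raise the gradient norm in the same way as a coarse step.

**Proposition 3.8.** *Let $n\ge2$ and fix $L,H,D$. Consider the method that computes the fine direction $d_k$ of Algorithm 2.1 and lets $x_{k+1}$ minimize $f$ on the line $x_k+\mathbb Rd_k$. Its worst-case complexity is $\Theta\big((HL^2D^8/\delta^3)^{1/5}\big)$ as $\delta\to0$.*

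*Proof.* For $k\in\mathcal S_t$ we have $t<f(x_k+d_k)-f(x^*)\le D\|\nabla f(x_k+d_k)\|$. So Lemma 2.2 applies to the unit step with $u=t/D$, and the line search decreases $f$ at least as much. Summing as in Theorem 2.6 gives the upper bound.

For the lower bound, write $x=(y,z)\in\mathbb R\times\mathbb R^{n-1}$. Let $K=H/2$, $\gamma=2\delta/\rho$, and

$$f(x)=\gamma\rho\,h(y/\rho)+\tfrac K2\|z\|^2 .$$

By the intermediate value theorem, there is $G>\gamma$ such that

$$G^2\alpha=\gamma^2(K+\alpha),\qquad\text{where }\alpha=\big(L\sqrt{\gamma^2+G^2}/2\big)^{1/2}.$$

Then $\alpha^5\ge L^2G^2\alpha/4\ge KL^2\gamma^2/4$. In particular $\gamma/\alpha\to0$ as $\delta\to0$.

Start with $y_0=3\rho$ and $K\|z_0\|=G$. Since $G^2/K=\gamma^2(1/\alpha+1/K)=o(\gamma)$, Assumptions 1.1 and 1.2 hold for small $\delta$.

At a point with $y\ge2\rho$ and $K\|z\|=G$, the direction is $d=-(\gamma/\alpha,\,Kz/(K+\alpha))$. The step length $2(K+\alpha)/K$ replaces $z$ by $-z$ and decreases $y$ by $2\gamma(1/\alpha+1/K)=o(\rho)$. The new gradient $(\gamma,-Kz)$ is orthogonal to $d$ by the choice of $G$, so this is the exact line-search step.

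The pattern repeats while $y\ge2\rho$. At least $\rho\min\{\alpha,K\}/(4\gamma)$ iterations are needed, which gives the claim. ∎

## 4. Multilevel methods that retain the full-space rate

### 4.1. Regularization by the smallest gradient

The loss in Proposition 3.2 comes from a temporary rise of $\alpha_k$. We prevent it by using the smallest gradient norm seen so far, and we preserve descent by limiting the step length. Gradient regularization with a radius of this order is also used in the trust-region method of [10].

> **Algorithm 4.1.** Given $\kappa$ satisfying (2.4), for $k=0,1,\dots$, while $g_k\neq0$:
>
> 1. Select $i_k$ as in Algorithm 2.1 and set $R=\bar R_{i_k}$.
> 2. Set $m_k=\min_{j\le k}\|g_j\|$ and $\alpha_k=\sqrt{\kappa Lm_k/2}$.
> 3. Compute $d_k$ as in (2.1), and set $x_{k+1}=x_k+\theta_kR^\top d_k$ with $\theta_k=\min\{1,\,2\alpha_k/(L\|d_k\|)\}$.

**Theorem 4.1.** *Suppose that Assumptions 1.1 and 1.2 hold and that $\sigma>\nu$, as is the case for every nested hierarchy. There is an absolute constant $C$ such that, for all $\varepsilon\ge0$ and $0<\delta<\Delta_0$, Algorithm 4.1 satisfies*

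$$N(\delta)\le C(\ell+1)\Big[\Big(\frac{LD^3}{\kappa^3\delta}\Big)^{1/2}+\log_2\frac{2D\|g_0\|}{\delta}\Big].$$

*Proof.* By Lemma A.1, $E_k\ge\frac23\alpha_k\|\theta_kd_k\|^2$. So the gap is non-increasing, and (1.3) gives $m_k\ge\Delta_k/D$. In all the sets $\mathcal S_t$ together, at most $\log_2(D\|g_0\|/\delta)$ indices have $m_{k+1}<m_k/2$. Let $k\in\mathcal S_t$ be any other non-ascending iteration.

**Case I: $\theta_k<1$.** Then $\|\theta_kd_k\|=2\alpha_k/L$, so

$$E_k\ge\frac{8\alpha_k^3}{3L^2}\ge\frac{(\kappa m_k)^{3/2}}{6\sqrt L}.$$

**Case II: $\theta_k=1$.** Lemmas 2.5 and A.1 give $\kappa m_{k+1}\le r_k^+\le2\alpha_k\|d_k\|$. Since $\alpha_k\le\sqrt{\kappa Lm_{k+1}}$,

$$E_k\ge\frac{(\kappa m_{k+1})^2}{6\alpha_k}\ge\frac{(\kappa m_{k+1})^{3/2}}{6\sqrt L}.$$

In both cases $E_k\ge(\kappa t/D)^{3/2}/(6\sqrt L)$. By (2.6), $\mathcal S_t$ contains at most $6(LD^3/(\kappa^3t))^{1/2}$ such iterations. Lemma 2.5 and $|\mathcal T|\le\log_2(2D\|g_0\|/\delta)$ complete the proof. ∎

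The bound contains neither $\varepsilon$ nor $H$. It therefore gives the $\mathcal O(k^{-2})$ rate even if coarse steps continue indefinitely.

### 4.2. Cubic regularization and tensor methods

Let $p\ge2$, and replace Assumption 1.2 by the assumption that the $p$th derivative of $f$ is $L_p$-Lipschitz. Let $T_p(x;s)$ be the Taylor polynomial of degree $p$ of $f(x+s)$ at $s=0$. The multilevel method of order $p$ selects $R=\bar R_{i_k}$ as before and sets

$$d_k\in\arg\min_d\Big\{T_p(x_k;R^\top d)+\frac{pL_p}{(p+1)!}\|d\|^{p+1}\Big\},\qquad x_{k+1}=x_k+R^\top d_k.\tag{4.1}$$

For $p=2$ this is cubic regularization. The full-space method has the rate $\mathcal O(k^{-p})$ [12].

**Theorem 4.2.** *Consider (4.1) on convex functions that satisfy Assumption 1.1 and have an $L_p$-Lipschitz $p$th derivative.*

(a) *If $\sigma>\nu$, then for all $\varepsilon\ge0$ and $0<\delta<\Delta_0$,*

$$N(\delta)\le C_p(\ell+1)\Big[\Big(\frac{L_pD^{p+1}}{\kappa^{p+1}\delta}\Big)^{1/p}+\log_2\frac{2\Delta_0}{\delta}\Big],$$

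*where $C_p$ depends only on $p$.*

(b) *If $\nu>0$, $\sigma\le\sigma_*$, and $\varepsilon=0$, then for all $L_p,H,D>0$ and all sufficiently small $\delta$, some instance has $N(\delta)\ge c\,HD^2/\delta$.*

*Consequently, at $\varepsilon=0$ the worst-case rate is $\mathcal O(k^{-p})$ for every admissible $\sigma$ if and only if the hierarchy is nested.*

*Proof.* (a) The Taylor remainders of $f$ and $\nabla f$ are at most $L_p\|s\|^{p+1}/(p+1)!$ and $L_p\|s\|^p/p!$. As in [3, 12], comparison with $d=0$ and stationarity of $d_k$ give

$$E_k\ge\frac{(p-1)L_p}{(p+1)!}\|d_k\|^{p+1},\qquad r_k^+\le\frac{(p+1)L_p}{p!}\|d_k\|^p .$$

By Lemma 2.5, a non-ascending $k\in\mathcal S_t$ has $E_k\ge c_pL_p^{-1/p}(\kappa t/D)^{1+1/p}$ for some $c_p>0$. Thus $b_t\le c_p^{-1}(L_pD^{p+1}/(\kappa^{p+1}t))^{1/p}$. Summing in Lemma 2.5 gives the bound.

(b) Use the function from Proposition 3.4. Its derivative of order $p+1$ is $\mathcal O(\gamma/\rho^p)$, so it is admissible for small $\delta$. It is quadratic on the ball $\|x-x_0\|<\rho/2$.

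On that ball, (4.1) is a step of the form (2.1) with $\alpha_k=L_p\|d_k\|^{p-1}/(p-1)!$. The regularization term equals $\alpha_k\|d_k\|^2/(p+1)$, and the model majorizes $f$. Hence

$$E_k\ge\tfrac12d_k^\top\big(R\nabla^2f(x_k)R^\top+\alpha_kI\big)d_k,$$

which implies (2.2). Since $\alpha_k\|d_k\|\le\|g_k\|$, we also have $\alpha_k^p\le L_p\|g_k\|^{p-1}$. So $\alpha_k\le K$ whenever $\|g_k\|\le(1+\Lambda)\gamma$ and $\delta$ is small. Lemma 3.3 applies, and the induction in Proposition 3.4 gives the claim.

The final statement follows from (a), (b), and (1.3). ∎

## 5. Conclusions

Under the classical test without its absolute threshold, nestedness is exactly the property that preserves the rates of cubic and tensor methods for all $\sigma$. For gradient regularization it is not enough. The exact rate on nested hierarchies is $k^{-5/3}$, and Algorithm 4.1 restores $k^{-2}$ at the same cost per iteration.

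The results count iterations in the worst case and do not bound savings in running time. For non-nested operators with orthonormal rows, the range $\nu/2<\sigma\le\nu$ remains open. We do not claim that the dependence on $\ell$ and $\kappa$ is optimal. The lower bounds use a fixed regularization constant, as in the analysis of [16], and do not cover rules that let the estimate of $L$ tend to zero. They also do not cover recursive schemes with non-Galerkin coarse models, such as [14].

## Appendix A. Proofs of auxiliary results

**Lemma A.1.** *Let $f$ be convex and satisfy Assumption 1.2. Let $\|R\|\le1$ and $\alpha>0$, and set $B=R\nabla^2f(x)R^\top$ and $d=-(B+\alpha I)^{-1}R\nabla f(x)$. If $\theta\in(0,1]$ satisfies $L\theta\|d\|\le2\alpha$, then $x^+=x+\theta R^\top d$ satisfies*

$$f(x)-f(x^+)\ge\tfrac\theta2\,d^\top Bd+\tfrac23\alpha\|\theta d\|^2 .$$

*If moreover $\theta=1$, then $\|R\nabla f(x^+)\|\le2\alpha\|d\|$.*

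*Proof.* Taylor's theorem gives

$$f(x)-f(x^+)\ge\theta\,d^\top(B+\alpha I)d-\tfrac{\theta^2}2d^\top Bd-\tfrac L6\|\theta d\|^3 .$$

The cubic term is at most $\frac\alpha3\|\theta d\|^2$. The first claim follows from $\theta^2\le\theta$ and $B\succeq0$.

For $\theta=1$ we have $R\nabla f(x)+Bd=-\alpha d$. Hence $\|R\nabla f(x^+)\|\le\alpha\|d\|+\frac L2\|d\|^2\le2\alpha\|d\|$. ∎

### A.1. Proof of Lemma 2.1

Let $R=\bar R_{i_k}$ and $B=R\nabla^2f(x_k)R^\top$. Since $B\succeq0$,

$$\|d_k\|\le r_k/\alpha_k=2\alpha_k/L=\sqrt{2r_k/L}.$$

So Lemma A.1 applies with $\theta=1$. It gives $r_k^+\le2\alpha_k\|d_k\|\le2r_k$ and $E_k\ge\frac23\alpha_k\|d_k\|^2\ge(r_k^+)^2/(6\alpha_k)$, which proves (2.3). It also gives

$$E_k\ge\tfrac12d_k^\top(B+\alpha_kI)d_k=\tfrac12(Rg_k)^\top(B+\alpha_kI)^{-1}Rg_k .$$

Since $\|B\|\le\|\nabla^2f(x_k)\|$, this proves (2.2). ∎
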